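# An interior point algorithm for convex quadratic optimization with an additive square-root iteration bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The full Newton step method of Kraria, Merikhi and Benterki solves a convex quadratic problem with $n$ nonnegative variables and $m$ equations in $O(\sqrt n\log(1/\epsilon))$ iterations. We consider problems whose Hessian is given as $Q=Q_0+VV^T$, where $V$ has $r$ columns and $Q_0$ is positive definite with condition number at most $\kappa$. From a strictly feasible primal-dual point, a new deterministic algorithm needs $O(\sqrt{m+r}+\sqrt\kappa)$ iterations, up to factors logarithmic in $n$, $\kappa$, $1/\epsilon$ and the quality of the starting point. Each iteration uses at most one product with $Q_0$ and one normal matrix of order $m+r$. For any positive semidefinite $Q$, given its eigendecomposition and a bound $R$ on the distance to a solution, this yields an $\epsilon$-optimal primal point in $O(\sqrt m+\min\{\sqrt n,(R^2\operatorname{tr}Q/\epsilon)^{1/4}\})$ iterations, again up to logarithms. The worst-case order $\sqrt n$ is not improved when $m$ is proportional to $n$.

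**AMS subject classifications (2020):** 90C51; 90C20; 90C25.

**Keywords:** Interior point algorithm; Convex quadratic programming; Lewis weights; Acceleration; Iteration complexity.

## 1 Introduction

Path-following methods solve convex quadratic optimization (CQO) problems in $O(\sqrt n\log(1/\epsilon))$ iterations [14]. Many later papers study the choice of search direction. Darvay [5] obtained new directions by transforming the centering equation, and Achache [1] carried this idea to CQO. A second transformation, due to Darvay and Takács [6], was applied to CQO by Zaoui, Benterki and Khelladi [21]. Kraria, Merikhi and Benterki [8] used it with $\psi(t)=t^{5/4}$ and proved the bound $7\sqrt n\ln(\mu^0(n+3/16)/\epsilon)$. All these bounds have order $\sqrt n$, as does the monotone case of the recent bound of Ma, Végh and Vladu [13].

Smaller bounds are known under additional structure. For linear optimization, Lee and Sidford [10] replaced $\sqrt n$ by $\sqrt m$, up to logarithms. Vladu [20] obtained the exponent $1/3$ for problems with M-matrices. For an objective with condition number $\kappa$, Nesterov's method [17] needs about $\sqrt\kappa$ gradients and projections. Liu et al. [12] showed that an unconstrained quadratic with $r$ large outlying eigenvalues can be minimized with about $r+\sqrt\kappa$ gradients, where $\kappa$ refers to the remaining spectrum. In a different direction, Jiang, Kyng and Zöcklein [7] solve linear problems in matrix multiplication time, using few long steps and a long inner loop of coordinate updates.

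If an interior point method computes the projections of an accelerated method, the two iteration counts multiply. A product also appears in the method of Salim et al. [19] for affine constraints, where the second factor depends on the conditioning of the constraint matrix.

We prove that the counts can be added. For the splitting $Q=Q_0+VV^T$ described in the abstract and a strictly feasible start, Theorem 2 replaces $\sqrt n$ by
$$\sqrt{m+r}+\sqrt\kappa ,$$
up to logarithmic factors. The count includes every inner iteration and does not depend on the conditioning of $A$ or $V$. To our knowledge, this additive bound is new. For example, if $m\le\sqrt n$ and $Q$ has eigenvalues $n/j$, $j=1,\dots,n$, it has order $n^{1/4}$, whereas the usual bound and the product bound are both at least of order $n^{1/2}$.

Several ingredients come from earlier work. We use a truncated form of Lewis weights [11]. The contraction that computes them and their monotonicity follow Cohen and Peng [4], and their use in a barrier is due to Lee and Sidford [10]. Shifted barriers go back to Polyak [18]. The gradient update is an accelerated extragradient step [16, 17]. The inexact proximal step, its restriction to a region of stable Hessians, and its damping are in the spirit of [15, 3, 2]. Separating the costs of two parts of a problem is also the aim of Lan's sliding method [9]. Our contribution is a single potential that pays for both the gradient steps and the barrier steps, together with an averaging procedure that allows the method to restart.

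Section 2 fixes the setting. Section 3 describes the direction and the algorithms, and Section 4 analyzes them. Section 5 compares the bounds, and Section 6 concludes.

## 2 Preliminaries

The CQO problem and its dual are
$$\min\{\tfrac12x^TQx+c^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$
$$\max\{-\tfrac12x^TQx+b^Ty:\ A^Ty+s=Qx+c,\ s\ge0\}.\tag{D}$$
Here $Q$ is symmetric positive semidefinite, and $A\in\mathbb R^{m\times n}$ has rank $m\ge1$ and columns $a_i$. Operations on vectors are componentwise, $e$ is the all-ones vector, and $\|u\|_B^2=u^TBu$.

It is convenient to treat first the problem
$$\min\{F(x):\ Ax=b,\ x\ge0\},\tag{1}$$
where $F$ is $\lambda$-strongly convex on $\mathbb R^n$ and $\nabla F$ is $\kappa\lambda$-Lipschitz. After scaling $F$, these two constants are $1/\Gamma$ and $\Gamma$, with $\Gamma=\sqrt\kappa$. The conjugate $F^*$ then has the same two constants.

As in [8], a strictly feasible point is given:
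$$Ax^0=b,\qquad A^Ty^0+s^0=\nabla F(x^0),\qquad x^0>0,\quad s^0>0 .\tag{2}$$
It need not be centered. Put $g_0=(x^0)^Ts^0$ and $\mu_{\min}=\min_ix_i^0s_i^0$.

We work in exact real arithmetic with square roots. One **iteration** may do the following:

- factor one matrix $A\operatorname{diag}(d)A^T$ with $d>0$, and solve a bounded number of systems with it;
- evaluate the $n$ numbers $a_i^T(A\operatorname{diag}(d)A^T)^{-1}a_i$;
- evaluate one gradient, and perform a bounded number of vector operations and products with $A$ or $A^T$.

Apart from the gradient, this costs $O(nm^2)$ operations.

Call $(x,y,s)$ *admissible* if $Ax=b$, $x>0$ and $s>0$. With $p=A^Ty+s$, its duality gap is
$$G(x,y,s)=F(x)+F^*(p)-b^Ty=x^Ts+[F(x)+F^*(p)-x^Tp]\ \ge\ x^Ts .\tag{3}$$
Fix a Karush–Kuhn–Tucker point $(x^*,y^*,s^*)$ of (1), and let $p^*=\nabla F(x^*)=A^Ty^*+s^*$. Let $f(u)=F(x^*+u)-F(x^*)-p^{*T}u$, and let $f^*$ be its conjugate. Then $G=G_P(x)+G_D(y,s)$, where
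$$G_P(x)=s^{*T}x+f(x-x^*),\qquad G_D(y,s)=x^{*T}s+f^*(p-p^*).$$
Both terms are convex and nonnegative. Strong convexity and smoothness give, for $g=f$ and for $g=f^*$,
$$\|u\|^2\le2\Gamma g(u),\qquad g(u+u')\le2g(u)+\Gamma\|u'\|^2 .\tag{4}$$

Throughout, we use the parameters
$$M=10^5q^2\sqrt m+40\Gamma,\qquad \beta=10^{-3},\qquad \eta=10^{-8}/m,$$
where $q$ is the least positive integer with $2^q\ge10^7nM^2$. Thus $q=O(\log(2n\kappa))$.

## 3 A new search direction

### 3.1 Scaling and neighborhood

For $X>0$ and $\nu\ge0$ in $\mathbb R^n$, define
$$d_i=\frac{X_i}{\max\{X_i,\nu_i\}},\quad D=\operatorname{diag}(d),\quad H=ADA^T,\quad \mathcal T_X(\nu)_i=\|a_i\|_{H^{-1}} .\tag{5}$$
Lemma 1 shows that $\mathcal T_X$ has a unique fixed point $\ell(X)$, and computes an approximation $\nu$ of it. The *data at $X$* are this $\nu$, the corresponding $d,D,H$, and
$$t=(\nu-X)_+,\qquad L=\{i:\nu_i\ge2X_i\}.$$

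An admissible point is **$\mu$-balanced** if, for every $i$,
$$x_is_i\ge\frac{\mu}{n},\qquad \sqrt\mu\,\ell_i\!\left(\frac{x}{\sqrt\mu}\right)\le\max\left\{\frac{x_i}{2},\frac{s_i}{16q}\right\}.\tag{6}$$
This condition replaces proximity to the central path. We shall maintain it with gap at most $M^2\mu$, in place of the usual $n\mu$.

### 3.2 The direction

The basic routine, called a *cycle*, starts from a $\mu$-balanced point $(\bar x,\bar y,\bar s)$ with gap at most $M^2\mu$. It also receives a vector $\pi\ge0$ with $e^T\pi\le1$. Divide $x,y,s,b$ by $M\sqrt\mu$ and replace $F$ by $F(M\sqrt\mu\,\cdot)/(M^2\mu)$. This preserves $\Gamma$, so within a cycle we assume $M^2\mu=1$.

Put $\bar p=A^T\bar y+\bar s$, $X^0=M\bar x$, $\Theta^0=M\bar s$ and $w=M\pi/q$. Let $t^0$ be the vector $t$ at $X^0$.

The state of the cycle consists of a total weight $\tau$, weighted primal sums $S,\Xi$, weighted dual sums $Y,\Theta$, two vectors $p,\zeta$, and a positive vector $X$. The vector $X$ absorbs the primal infeasibility of the steps.

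Each step starts by computing the data at $X$ and
$$y=H^{-1}AD(p+t^0-t),\qquad \rho=p+t^0-t-A^Ty,\qquad
v_i=\begin{cases}-\rho_i,&X_i\ge1,\\ (-\rho_i-t_i/2)_+,&X_i<1.\end{cases}\tag{7}$$
If $\|v\|>\beta$, we take a *correction step*, given in Algorithm 1. Otherwise we take a *main step*, for which we set
$$p'=p+v,\qquad s'=p'-A^Ty,\qquad \sigma=\Theta/q+s',$$
$$\phi=\nabla F\Big(\frac{\Xi+\zeta}{\tau+1}\Big),\qquad \xi=\zeta+\frac{p'-\phi}{20},\qquad \omega=\frac1q\Big(w+\Big(\frac{\Theta^0}{2\Theta}\Big)^q\Big).$$

For a step size $\gamma\in(0,1]$, the direction $\Delta=(\Delta y,\Delta p)$ and a vector $x>0$ are defined by
$$
\begin{aligned}
x\,(\sigma+\Delta p-A^T\Delta y)&=\omega,\\
\Delta p&=10\gamma(x-\xi),\\
\Psi(\Delta y):=H\Delta y+10\gamma(Ax-b)&=0 .
\end{aligned}\tag{8}
$$
The first equation takes the place of the centering equation. The solution $\Delta^\gamma$ of (8) minimizes $\frac12N(\Delta)^2+10\gamma h(\Delta)$, where
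$$N(\Delta)^2=\|\Delta y\|_H^2+\|\Delta p\|^2,\qquad h(\Delta)=\xi^T\Delta p-b^T\Delta y-\sum_i\omega_i\ln(\sigma_i+\Delta p_i-a_i^T\Delta y).$$

We solve the first two equations of (8) exactly and the third approximately. Let $u_i(z)$ be the positive root of
$$u-10\gamma\omega_i/u=\sigma_i-10\gamma\xi_i-z .$$
With $z=a_i^T\Delta y$, the first two equations give $x_i=x_i(z):=\omega_i/u_i(z)$ and $\Delta p_i=u_i(z)-\sigma_i+z$. Define
$$c_i(z)=10\gamma x_i'(z)=\frac{10\gamma\omega_i}{u_i(z)^2+10\gamma\omega_i},$$
$$J=\{i\in L:u_i(0)\ge\sigma_i/2\},\qquad K=H+\sum_{i\in J}c_i(0)a_ia_i^T .$$
Let $\widetilde\Psi$ be obtained from $\Psi$ by continuing each $x_i(z)$, $i\in J$, along its tangent lines outside $|z|\le\sigma_i/4$.

A **trial** of $\gamma$ starts at $\Delta y=0$ and repeats the update $\Delta y:=\Delta y-\frac14K^{-1}\widetilde\Psi(\Delta y)$ a total of $6q$ times. It then computes $x$ and $\Delta p$ from the first two equations of (8). The trial is *accepted* if
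$$\|\Psi(\Delta y)\|_{H^{-1}}\le\eta\qquad\text{and}\qquad N(\Delta)\le1/16 .\tag{9}$$

The **search** first tries $\gamma=1$. If this is rejected, it tries $\gamma=2^{-j}$ for $j=1,2,4,\dots$ until a trial is accepted. It then bisects on $j$ until it has an accepted $\gamma$ for which $2\gamma$ was rejected.

### 3.3 The algorithms

**Algorithm 1** (one cycle)

1. Set $\tau=M$, $X=\Xi=M\bar x$, $S=0$, $\zeta=\bar x$, $p=\bar p$ and $(Y,\Theta)=M(\bar y,\bar s)$.
2. While $\tau<10^6M$, compute (7) and take one of the following steps.
   - *Correction step* ($\|v\|>\beta$). Put
   $$\delta=\frac{\beta}{125}\,\frac{v}{\|v\|+t^Tv},\qquad \Delta X=\delta-DA^TH^{-1}A\delta ,$$
   and add $\Delta X$ to both $X$ and $p$.
   - *Main step* ($\|v\|\le\beta$). Obtain $\gamma,\Delta,x$ from the search. Put
   $$\tilde y=y+\Delta y,\quad \tilde p=p'+\Delta p,\quad \tilde s=\tilde p-A^T\tilde y,\quad \Delta X=\gamma DA^TH^{-1}(b-Ax).$$
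   Add $\Delta X$ to $X$, add $\Delta X+\gamma(x-\xi)$ to $p$, and add
   $$\gamma\,\big(x,\ \xi,\ (\tilde p-\phi)/20,\ \tilde y,\ \tilde s,\ 1\big)\quad\text{to}\quad(S,\Xi,\zeta,Y,\Theta,\tau).$$
3. Let $Y_k,\Theta_k,\tau_k$ be the values before the $k$th main step, and let $\gamma_k$ be its step size. Return
$$x^+=\frac{X+S}{\tau},\qquad (y^+,s^+)=\frac{\sum_k\gamma_k(Y_k,\Theta_k)+q(Y,\Theta)}{\sum_k\gamma_k\tau_k+q\tau}.$$

A **phase** runs $q$ cycles from the same input and returns the average of their outputs $(x^k,y^k,s^k)$, taken in the original scale. The first cycle uses $\pi=e/(2n)$. Cycle $k+1$ uses
$$\pi_i=\frac{d_i\nu_i^2}{4m}+\frac1{2n},\qquad\text{with the data at }\frac{\hat x^k}{\sqrt{2\mu}},\qquad \hat x^k=\frac1q\sum_{j\le k}x^j .\tag{10}$$

**Algorithm 2** (solution of (1))

1. Put $\mu=\mu_0=\mu_{\min}/(33q)$. With the data at $x^0/\sqrt{\mu_0}$, define
$$s_i^{(0)}=\frac{\mu_0(32q\,d_i\nu_i^2+1/n)}{x_i^0},\qquad s^{(j)}=\min\{s^0,2^js^{(0)}\},$$
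$$F_j(x)=F(x)-(s^0-s^{(j)})^Tx .$$
Start from $(x,y,s)=(x^0,y^0,s^{(0)})$ and $j=0$.
2. While $s^{(j)}\ne s^0$: run a phase for $F_j$, add $s^{(j+1)}-s^{(j)}$ to $s$, double $\mu$, and increase $j$ by one.
3. While $M^2\mu>\epsilon$: run a phase for $F$ and halve $\mu$.

## 4 Analysis of convergence and complexity

We begin with the properties of the scaling.

**Lemma 1.** The map $\mathcal T_X$ has a unique fixed point $\ell=\ell(X)$. For $\delta\ge0$,
$$\ell/(1+\ell^T\delta)\le\ell(X+\delta)\le\ell .\tag{11}$$
In $O(q)$ iterations one can compute $\nu$ such that, with $d$ and $H$ as in (5),
$$\ell\le\nu\le(1+\eta)\ell,\qquad \|a_i\|_{H^{-1}}\le\nu_i\le\max\{1,1/X_i\},$$
$$\sum_id_i\ell_i^2\le m,\qquad \sum_id_i\nu_i^2\le2m .$$

*Proof.* Zero columns have $\ell_i=0$ and can be ignored. The map $\mathcal T_X(\nu)$ increases with $\nu$ and decreases with $X$. It also satisfies $\mathcal T_X(\alpha\nu)\le\sqrt\alpha\,\mathcal T_X(\nu)$ for $\alpha\ge1$. Hence it contracts the metric $\|\ln\nu-\ln\nu'\|_\infty$ by the factor $1/2$ and has a unique fixed point.

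Monotone iteration from $\nu$ and from $\nu/\alpha$, respectively, gives
$$\mathcal T_X(\nu)\le\nu\ \Rightarrow\ \ell\le\nu,\qquad \mathcal T_X(\nu)\ge\nu/\sqrt\alpha\ \Rightarrow\ \ell\ge\nu/\alpha .\tag{12}$$

The upper bound in (11) follows from $\mathcal T_{X+\delta}(\ell)\le\ell$. Let $H_\ell$ be the matrix (5) for $(X,\ell)$. Replacing $X$ by $X+\delta$ increases $d_i$ by at most $\delta_i/\ell_i$, and $a_ia_i^T\preceq\ell_i^2H_\ell$. The new matrix is therefore at most $(1+\ell^T\delta)H_\ell$, and (12) gives the lower bound.

For the computation, start with $\nu^0=\mathcal T_X(1/X)$, whose matrix is $H_0=A\operatorname{diag}(\min\{1,X^2\})A^T$. Leverage scores are at most one, so $\nu^0_i\le\max\{1,1/X_i\}$. Consequently the matrix $H_1$ for $(X,\nu^0)$ satisfies
$$H_1\succeq H_0,\qquad \operatorname{tr}(H_0^{-1}H_1)=\sum_i\min\{X_i,\nu_i^0\}\,\nu_i^0\le n .$$
Thus $\nu^0/\sqrt n\le\mathcal T_X(\nu^0)\le\nu^0$, and $\ell\le\nu^0\le n\ell$ by (12).

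The iterates of $\mathcal T_X$ from $\nu^0$ decrease, and the $k$th is at most $n^{2^{-k}}\ell$. Take $\nu$ to be the iterate after $O(q)$ steps. The last two inequalities follow because the leverage scores at $\ell$ sum to $m$, and $d$ is at most the scaling at $\ell$. ∎

By (11), a $\mu$-balanced point is $\mu'$-balanced for all $0<\mu'\le\mu$. We shall also use the following direct consequences of Lemma 1.

- We have $d_i\nu_i\le\min\{X_i,1\}$ and $d_i\nu_i^2\le1$.
- If $X_i\ge1$, then $t_i=0$ and $i\notin L$.
- On $L$ we have $t_i\ge\nu_i/2$. Off $L$ we have $d_i>1/2$.
- For $g\in\mathbb R^m$,
$$\|DA^TH^{-1}g\|_{D^{-1}}=\|g\|_{H^{-1}},\qquad |DA^TH^{-1}g|\le\|g\|_{H^{-1}}X .\tag{13}$$

The next lemma provides a barrier for $X$. It appears only in the analysis.

**Lemma 2.** There is a differentiable convex function $\Phi$ on $\{X>0\}$ with $\nabla\Phi(X)=-(\ell(X)-X)_+$. Its remainder $\mathcal R(\delta)=\Phi(X+\delta)-\Phi(X)-\nabla\Phi(X)^T\delta$ satisfies
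$$\mathcal R(\delta)\le\tfrac32\|\delta\|_{D^{-1}}^2\quad(\delta\ge-X/2),\qquad \mathcal R(\delta)\le(\nu^T\delta)^2+\|\delta\|^2\quad(\delta\ge0).$$

*Proof.* Define
$$\Phi(X)=\max_{B\succ0,\ 0<d'\le e}\Big\{\ln\det B-\frac12\sum_i\Big(d_i'\|Ba_i\|^2+X_i^2\big(\tfrac1{d_i'}-1\big)\Big)\Big\}.$$
Maximizing first in $d'$ gives $d_i'=X_i/\max\{X_i,\|Ba_i\|\}$ and leaves
$$\ln\det B-\tfrac12\sum_i\|Ba_i\|^2+\tfrac12\sum_i(\|Ba_i\|-X_i)_+^2 .$$
This expression is convex in $X$. It tends to $-\infty$ when $B$ approaches a singular matrix or becomes unbounded, locally uniformly in $X$. Hence $\Phi$ is convex and the maximum is attained.

Maximizing first in $B$ gives $B=(A\operatorname{diag}(d')A^T)^{-1/2}$. So $\|Ba_i\|=\ell_i$ at every maximizer, the maximizer is unique, and Danskin's theorem gives the gradient. Moreover,
$$\Phi(X)-\tfrac12\|X\|^2=\max_{0<d'\le e}\Big\{-\tfrac12\ln\det(A\operatorname{diag}(d')A^T)-\tfrac m2-\tfrac12\sum_iX_i^2/d_i'\Big\}.$$
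By the Cauchy–Binet formula, the expression in braces is jointly concave in $(\ln X,\ln d')$. The left side is therefore concave in $\ln X$, with partial derivatives $-X_i\max\{X_i,\ell_i\}$. For $u=\delta/X\ge-e/2$, this gives
$$\mathcal R(\delta)\le\tfrac12\|\delta\|^2+\sum_iX_i\max\{X_i,\ell_i\}\big(u_i-\ln(1+u_i)\big)\le\tfrac32\|\delta\|^2_{D^{-1}},$$
where we used $u_i-\ln(1+u_i)\le u_i^2$.

For $\delta\ge0$, convexity and (11) give
$$\mathcal R(\delta)\le\big(\nabla\Phi(X+\delta)-\nabla\Phi(X)\big)^T\delta\le\sum_i\delta_i(\ell_i\,\ell^T\delta+\delta_i).$$
Since $\ell\le\nu$, the second bound follows. ∎

We now study one cycle. Sums over $k$ run over the main steps already taken. The updates preserve the identities
$$A(X+S)=\tau b,\qquad p-\bar p=X+S-\Xi,$$
$$A^TY+\Theta=M\bar p+\sum_k\gamma_k\phi_k+20(\zeta-\bar x).\tag{14}$$
Define
$$Z=\tfrac12\|p-p^*\|^2+10\|\zeta-x^*\|^2+\tau f\Big(\frac{\Xi}{\tau}-x^*\Big)+\sum_k\gamma_kf^*(\phi_k-p^*)+s^{*T}(X+S)+x^{*T}\Theta,$$
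$$W_1=-\sum_iw_i\ln\frac{\Theta_i}{\Theta_i^0},\qquad W_2=\frac1q\sum_i\Big(\frac{\Theta_i^0}{2\Theta_i}\Big)^q,$$
and the potential
$$\mathcal E=Z+W_1+W_2+\Phi(X)-\Phi(X^0)+(t^0)^T(X-X^0).$$
By (4), initially $\mathcal E\le20\Gamma+M+1\le2M$. Call a state *regular* if $X>0$, $\Theta>0$ and $\mathcal E\le3M-1$.

The following lemma shows that the potential controls the duality gap and keeps $\Theta$ away from zero.

**Lemma 3.** In a regular state, $\mathcal E\ge-M-1$, $Z\le8M$, $\|\omega\|_1\le5M$, and
$$\tau G_P\Big(\frac{X+S}{\tau}\Big)\le19M,\qquad \tau G_D\Big(\frac Y\tau,\frac\Theta\tau\Big)\le19M,\qquad \Theta\ge\frac{\Theta^0}4\ge2q\,t^0 .$$

*Proof.* Write $G_P$ and $G_D$ for the two gaps in the statement. We have $\Gamma/\tau\le1/40$, and (4) bounds both $\|\bar x-x^*\|^2$ and $\|\bar p-p^*\|^2$ by $2\Gamma$. Using (14), (4) and the convexity of $f^*$, we get
$$\tau G_P\le s^{*T}(X+S)+2\tau f(\Xi/\tau-x^*)+\tfrac1{40}\|p-\bar p\|^2\le2Z+M,$$
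$$\tau G_D\le x^{*T}\Theta+2M+2\sum_k\gamma_kf^*(\phi_k-p^*)+10\|\zeta-\bar x\|^2\le2Z+3M .$$

Applying (3) to $(\bar x,Y/\tau,\Theta/\tau)$ gives $\bar x^T\Theta\le\tau+2Z+3M$. By (6), $\bar x_i\Theta_i^0\ge1/(nM)$. Since $M\le\tau\le10^6M+1$,
$$\ln(\Theta_i/\Theta_i^0)\le\ln\big(nM(\tau+3M+2Z)\big)\le q+Z/(2M).$$
Hence $W_1\ge-M-Z/2$.

Next, $0\le t^0+\nabla\Phi(X^0)\le\eta\ell(X^0)$, and this vector vanishes wherever $t^0$ does. Convexity of $\Phi$ and Lemma 1 give
$$\Phi(X)-\Phi(X^0)+(t^0)^T(X-X^0)\ge-\big(t^0+\nabla\Phi(X^0)\big)^TX^0\ge-2\eta m\ge-1 .$$
Therefore $\mathcal E\ge Z/2+W_2-M-1$, and $Z/2+W_2\le4M$. This proves the bounds on $\mathcal E$, $Z$, $\omega$ and the gaps.

Finally, $(\Theta_i^0/2\Theta_i)^q\le4qM\le2^q$ gives $\Theta\ge\Theta^0/4$. The inequality $t^0\le\Theta^0/(8q)$ follows from (6) and $\nu\le2\ell$. ∎

By (7), $s'+t^0=t+\rho+v\ge t/2$, and this vector vanishes where $X_i\ge1$. In a regular state it follows that
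$$\sigma\ge\frac{\Theta}{2q}+\frac t2>0,\qquad \sigma_i\ge\frac{\nu_i}4\quad(i\in L).\tag{15}$$

We can now show that the direction is found quickly.

**Lemma 4.** Suppose that a regular state with $\|v\|\le\beta$ is reached after $k$ steps, none of which reduced a component of $X$ by more than half. Then the search ends after $O(\log(k+q))$ trials. If it returns $\gamma<1$, then $N(\Delta)\ge1/100$.

*Proof.* We first prove that a trial is accepted whenever $N(\Delta^\gamma)\le1/32$. In that case $|a_i^T\Delta y^\gamma|\le\nu_i/32\le\sigma_i/8$ on $L$. Both $u_i(z)$ and $u_i(z)-\sigma_i+z$ are $1$-Lipschitz in $z$, and $0<c_i<1$.

For $i\in L\setminus J$, we have $\Delta p_i^\gamma\le-\sigma_i/2+\sigma_i/8\le-3\nu_i/32$. Hence $\sum_{L\setminus J}\nu_i^2\le1/9$, and
$$\sum_{i\notin J}a_ia_i^T\preceq\tfrac19H+2H .$$
For $i\in J$ and $|z|\le\sigma_i/4$, we have $u_i(z)/u_i(0)\in[\frac12,\frac32]$, so $c_i(z)/c_i(0)\in[\frac49,4]$. The Jacobian of $\widetilde\Psi$ thus lies between $\frac49K$ and $4K$ everywhere, and its zero is $\Delta y^\gamma$.

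Also, $c_i(0)\nu_i^2\le640\,\omega_i$ on $J$, so $H\preceq K\preceq3201M\,H$. Each update contracts the error in the $K$-norm by $8/9$. After $6q$ updates,
$$\|\Delta y-\Delta y^\gamma\|_K\le2^{-q}\frac{\sqrt{3201M}}{32}\le\frac{\eta}{4\sqrt{3201M}} .$$
In particular $\|\Delta y\|_H\le1/16$, so $\widetilde\Psi(\Delta y)=\Psi(\Delta y)$ and $\|\Psi(\Delta y)\|_{H^{-1}}\le\eta$.

The function minimized by $\Delta^\gamma$ is $1$-strongly convex in the norm $N$, and its gradient at $\Delta$ is $(\Psi(\Delta y),0)$. So the first condition in (9) always implies $N(\Delta-\Delta^\gamma)\le\eta$. The trial is therefore accepted.

If the search returns $\gamma<1$, then $2\gamma$ was rejected, so $N(\Delta^{2\gamma})>1/32$. Monotonicity of $\nabla h$ gives $\langle2\Delta^\gamma-\Delta^{2\gamma},\Delta^{2\gamma}-\Delta^\gamma\rangle\ge0$ in the inner product of $N$. Hence $N(\Delta^{2\gamma})\le2N(\Delta^\gamma)$, and $N(\Delta)\ge1/64-\eta\ge1/100$.

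It remains to bound the number of trials. Let $P$ denote quantities bounded by a fixed polynomial in $n$ and $M$. Lemma 3, (3) and (4) bound $\|p-\bar p\|$, $\|\xi-\bar x\|$, $X^T\bar s$ and $\bar x^T\Theta$ by $P$.

Put $z=p-\bar p+\bar s+t^0-t$. Since $t^0\le M\bar s$ and $X_it_i\le1$, we have $\sum_i\min\{X_i,1\}|z_i|\le P$. Moreover, $y-\bar y=H^{-1}ADz$ and $\rho=z-A^T(y-\bar y)$. Therefore $\|y-\bar y\|_H\le P$, and $X_i|\rho_i|\le P$ whenever $X_i<1$.

It follows that $X^T(s'+t^0)\le P$. As $\bar x\le2^kX$, we obtain $\bar x^T\sigma\le2^kP$. On the other hand, (15) gives $\bar x_i\sigma_i\ge1/(8qnM)$.

Let $u=\sigma+\Delta p-A^T\Delta y>0$. We use $b=A\bar x$ and
$$\omega_i\ln(u_i/\sigma_i)\le\omega_i\sqrt{u_i/\sigma_i}\le\bar x_iu_i+\frac{\omega_i^2}{4\bar x_i\sigma_i}$$
to obtain
$$h(0)-h(\Delta)\le\|\xi-\bar x\|N(\Delta)+\bar x^T\sigma+\sum_i\frac{\omega_i^2}{4\bar x_i\sigma_i}\le P\,N(\Delta)+2^kP .$$
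Since $N(\Delta^\gamma)^2\le20\gamma\,(h(0)-h(\Delta^\gamma))$, every $\gamma\le2^{-j}$ is accepted for some $j=O(k+q)$. The search therefore needs $O(\log(k+q))$ trials. ∎

To estimate the effect of a step, isolate the following part of the potential:
$$\mathcal L=\tfrac12\|p-p^*\|^2+\Phi(X)+(s^*+t^0)^TX .$$
Suppose that $X$ increases by $\Delta X$ and $p$ by $\Delta X-g_p$. By (7), $\mathcal L$ changes by exactly
$$\rho^T\Delta X+(y-y^*)^TA\Delta X-(p-p^*)^Tg_p+\tfrac12\|\Delta X-g_p\|^2+\mathcal R(\Delta X)+\chi^T\Delta X,\tag{16}$$
where $\chi=t+\nabla\Phi(X)$. We have $0\le\chi\le\eta\ell$, $\|\chi\|_D\le10^{-8}$ and $AD\rho=0$.

The next two lemmas treat the two kinds of step.

**Lemma 5.** A correction step satisfies $X+\Delta X\ge X/2$ and decreases $\mathcal E$ by at least $\beta^2/250$.

*Proof.* Put $\alpha=\beta/125=\|\delta\|+t^T\delta$. By (7), $t_iv_i\ge0$ and $\rho_iv_i=-v_i^2-t_iv_i/2$. Hence
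$$\rho^T\Delta X=\rho^T\delta=-\alpha\,\frac{\|v\|^2+t^Tv/2}{\|v\|+t^Tv}\le-\alpha\beta .$$

Let $\delta^L\ge0$ be the part of $\delta$ supported on $L$, and put $\delta'=\Delta X-\delta^L$. Then
$$\|A\delta\|_{H^{-1}}\le\nu^T\delta^L+\|\delta-\delta^L\|_{D^{-1}}\le2t^T\delta+\sqrt2\|\delta\|\le2\alpha .$$
A component $\delta_i$ can be negative only if $X_i\ge1$. Together with (13), this gives
$$\delta'\ge-3\alpha X,\qquad \|\delta'\|_{D^{-1}}\le4\alpha,\qquad \|\Delta X\|\le3\alpha .$$

By convexity and Lemma 2,
$$\mathcal R(\Delta X)\le\tfrac12\mathcal R(2\delta^L)+\tfrac12\mathcal R(2\delta')\le8\alpha^2+48\alpha^2 .$$
Also $\chi^T\Delta X\le6\cdot10^{-8}\alpha$. Only $\mathcal L$ changes in this step, with $A\Delta X=0$ and $g_p=0$. So (16) is at most
$$-\alpha(\beta-61\alpha-6\cdot10^{-8})\le-\alpha\beta/2=-\beta^2/250 .\qquad∎$$

**Lemma 6.** A main step from a regular state keeps $\Theta>0$, satisfies $X+\Delta X\ge X/2$, and changes $\mathcal E$ by at most $-N(\Delta)^2/40+\beta^2/5$.

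*Proof.* Write $N=N(\Delta)$, and put
$$g_y=\gamma(Ax-b)=\frac{\Psi(\Delta y)-H\Delta y}{10},\qquad g_p=\gamma(\xi-x)=-\frac{\Delta p}{10}.$$
By (9), $\|g_y\|_{H^{-1}}^2+\|g_p\|^2\le(N+\eta)^2/100$. Thus (13) gives $|\Delta X|\le X/2$. We have $\rho^T\Delta X=0$ and $A\Delta X=-g_y$. By (16) and Lemma 2, the change in $\mathcal L$ is at most
$$-(y-y^*)^Tg_y-(p-p^*)^Tg_p+(N+\eta)^2/40+10^{-10}.\tag{17}$$

With $x,\xi,\phi,\tilde p,\tilde s$ held fixed, the change in $\mathcal E-\mathcal L$ is a convex function of the step size and vanishes at zero. It is therefore at most $\gamma$ times the change for a unit step, which we estimate term by term.

*The barrier terms.* The first equation of (8) reads $x(\Theta+q\tilde s)=q\omega$. So $u=\tilde s_i/\Theta_i>-1/q$, and $\Theta$ stays positive. Bernoulli's inequality gives
$$\ln(1+u)\ge\frac{u}{1+qu},\qquad \frac{(1+u)^{-q}-1}{q}\le-\frac{u}{1+qu}.$$
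Consequently $W_1+W_2$ changes by at most $-x^T\tilde s$.

*The term in $\zeta$.* After a unit step, $\zeta$ becomes $\xi+\Delta p/20$. So $10\|\zeta-x^*\|^2$ changes by
$$(\tilde p-\phi)^T(\xi-x^*)+\|\Delta p\|^2/40-10\|\xi-\zeta\|^2 .$$

*The terms in $f$ and $f^*$.* Put $\varphi=\phi-p^*$. This is the gradient of $f$ at $(\Xi+\zeta)/(\tau+1)-x^*$. Smoothness at that point and Fenchel's inequality give, respectively,
$$(\tau+1)f\Big(\frac{\Xi+\xi}{\tau+1}-x^*\Big)\le\varphi^T\big(\Xi+\xi-(\tau+1)x^*\big)-(\tau+1)f^*(\varphi)+\frac{\Gamma}{2\tau}\|\xi-\zeta\|^2,$$
$$\tau f(\Xi/\tau-x^*)\ge\varphi^T(\Xi-\tau x^*)-\tau f^*(\varphi).$$
Including the new summand $f^*(\varphi)$, these terms change by at most $\varphi^T(\xi-x^*)+\|\xi-\zeta\|^2/80$.

Adding the linear terms, we find that $\mathcal E-\mathcal L$ changes by at most
$$\gamma\big[(\tilde p-p^*)^T(\xi-x^*)-x^T\tilde s+x^{*T}\tilde s+s^{*T}x\big]+\|\Delta p\|^2/40 .$$
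Since $Ax^*=b$ and $x^{*T}s^*=0$, the first term equals $(\tilde y-y^*)^Tg_y+(\tilde p-p^*)^Tg_p$. When we add (17), the optimal solution cancels. The change in $\mathcal E$ is thus at most
$$\Delta y^Tg_y+(\Delta p+v)^Tg_p+\frac{(N+\eta)^2+N^2}{40}+10^{-10}\le-\frac{N^2}{20}+\frac{\beta N}{10}+10^{-8}.$$
The inequality $\beta N/10\le N^2/40+\beta^2/10$ completes the proof. ∎

We can now bound the length of a cycle and describe its output.

**Lemma 7.** Algorithm 1 takes $O(M)$ steps and $O(q^2M)$ iterations. In the original scale, its output is admissible and satisfies
$$G(x^+,y^+,s^+)\le M^2\mu/2,\qquad x_i^+s_i^+\ge1000\,mq^3\mu\,\pi_i .$$

*Proof.* There are at most $10^6M$ main steps with $\gamma=1$, and each increases $\mathcal E$ by at most $\beta^2/5$. By Lemmas 4–6, every other step decreases $\mathcal E$ by at least $\beta^2/250$. By induction, $\mathcal E\le2M+M/5$ throughout, so all states are regular.

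Since $\mathcal E\ge-M-1$, there are $O(M)$ steps. By Lemmas 1 and 4, each takes $O(q^2)$ iterations.

Put $T=\sum_k\gamma_k=\tau-M$ and $\tau^+=\sum_k\gamma_k\tau_k+q\tau$. At termination $10^6M/2\le T\le10^6M$. Moreover,
$$\frac{T^2}2\le\sum_k\gamma_k(\tau_k+1)\le\tau^+\le\tau(T+q)\le4T^2 .$$
The output is admissible by (14). Lemma 3 and the convexity of $G_D$ give, in the scaled problem,
$$G(x^+,y^+,s^+)\le\frac{19M}{\tau}+\frac{19M(T+q)}{\tau^+}\le\frac12 .$$

Let $x_k$ and $\tilde s_k$ be the vectors of the $k$th main step. Then
$$\tau x^+\ge\sum_k\gamma_kx_k,\qquad \tau^+s^+\ge\sum_k\gamma_k(\Theta_k+q\tilde s_k),\qquad x_k(\Theta_k+q\tilde s_k)\ge w .$$
The Cauchy–Schwarz inequality yields
$$x_i^+s_i^+\ge\frac{w_iT^2}{\tau\tau^+}\ge\frac{\pi_i}{8\cdot10^6q}.$$
To return to the original scale, multiply by $M^2\mu\ge10^{10}mq^4\mu$. ∎

The output of one cycle need not be balanced. The next lemma shows that a phase restores this property.

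**Lemma 8.** From a $\mu$-balanced point with gap at most $M^2\mu$, a phase returns a $2\mu$-balanced point with gap at most $M^2\mu/2$.

*Proof.* The vectors (10) satisfy $e^T\pi\le1$ by Lemma 1. The bound on the gap then follows from Lemma 7 and convexity.

Put $\hat s^k=\frac1q\sum_{j\le k}s^j$ and $\ell^k=\sqrt{2\mu}\,\ell(\hat x^k/\sqrt{2\mu})$. The vectors $\hat x^k$ and $\hat s^k$ increase with $k$, while $\ell^k$ decreases by (11). Lemma 7 gives $\hat x_i^1\hat s_i^1\ge2\mu/n$, which proves the first condition in (6).

Suppose that the second condition fails at the end for some $i$. By monotonicity,
$$\ell_i^k>\max\{\hat x_i^k/2,\ \hat s_i^k/(16q)\}\qquad\text{for all }k\le q .$$
The data in (10) then satisfy $d_i\nu_i^2\ge\hat x_i^k\ell_i^k/(4\mu)$. By Lemma 7,
$$x_i^{k+1}s_i^{k+1}\ge16q^3\,\hat x_i^k\ell_i^k .$$
On the other hand, $s_i^{k+1}\le q\hat s_i^{k+1}<16q^2\ell_i^k$. Hence $x_i^{k+1}\ge q\hat x_i^k$, that is, $\hat x_i^{k+1}\ge2\hat x_i^k$.

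This holds for $k=1,\dots,q-1$. Using (3), we obtain
$$2^q\mu/n\le\hat x_i^q\hat s_i^1\le(\hat x^q)^T\hat s^q\le M^2\mu/2,$$
which contradicts the choice of $q$. ∎

For the main results, put
$$\Lambda=\log\frac{2n\kappa g_0}{\min\{\epsilon,\mu_{\min}\}} .$$

**Theorem 1.** Let $F$ be $\lambda$-strongly convex with a $\kappa\lambda$-Lipschitz gradient, where $\lambda$ and $\kappa$ are known. From any point (2), Algorithm 2 returns an admissible point of (1) with duality gap at most $\epsilon$ in
$$O\big((\sqrt m+\sqrt\kappa)\log^5(2n\kappa)\,\Lambda\big)$$
iterations.

*Proof.* Since $d_i\nu_i^2\le1$, we have $s^{(0)}\le s^0$. For $X=x^0/\sqrt{\mu_0}$, the inequality $\ell_i>X_i/2$ implies $d_i\nu_i^2\ge X_i\ell_i/2$. It follows that $(x^0,y^0,s^{(0)})$ is $\mu_0$-balanced.

Put $\mu_j=2^j\mu_0$. For the objective $F_j$, the point $(x^0,y^0,s^{(j)})$ has gap $(x^0)^Ts^{(j)}\le65qm\mu_j$. In particular, the initial gap is at most $M^2\mu_0$.

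Suppose that the current point is $\mu_j$-balanced, with gap at most $M^2\mu_j$ for $F_j$. After a phase, it is $\mu_{j+1}$-balanced with gap at most $M^2\mu_j/2$. Adding $s^{(j+1)}-s^{(j)}\ge0$ to $s$ preserves balance.

The simultaneous change from $F_j$ to $F_{j+1}$ leaves the bracket in (3) unchanged. The gap therefore increases by at most
$$x^Ts^{(j)}\le G_P(x)+G_D(y^0,s^{(j)})\le M^2\mu_j/2+65qm\mu_j,$$
where $G_P$ and $G_D$ refer to $F_j$. So the new gap is at most $M^2\mu_{j+1}$.

We have $s^{(j)}=s^0$ as soon as $\mu_j\ge ng_0$. Thus the first loop ends after $O(\Lambda)$ phases, with objective $F$ and $\mu\le2ng_0$.

By Lemma 8, the second loop keeps the point $\mu$-balanced with gap at most $M^2\mu$. It also ends after $O(\Lambda)$ phases. Each phase takes $O(q^3M)$ iterations, and $M=O(q^2\sqrt m+\sqrt\kappa)$. ∎

We now return to CQO.

**Theorem 2.** Suppose that a splitting
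$$Q=Q_0+VV^T,\qquad V\in\mathbb R^{n\times r},\quad 0\le r\le n,\qquad \lambda I\preceq Q_0\preceq\kappa\lambda I,\quad\lambda>0,$$
is given, together with a strictly feasible primal-dual point. Then feasible points of (P) and (D) whose objective values differ by at most $\epsilon$ can be computed deterministically in
$$O\big((\sqrt{m+r}+\sqrt\kappa)\log^5(2n\kappa)\,\Lambda\big)$$
iterations, followed by one solve with $Q$. Each iteration uses at most one normal matrix of order $m+r$ and one product with $Q_0$.

*Proof.* Apply Theorem 1 to the problem
$$\min\ \tfrac12x^TQ_0x+c^Tx+\tfrac\lambda2\big(\|u^+\|^2+\|u^-\|^2\big)$$
subject to
$$Ax=b,\qquad V^Tx-\sqrt\lambda\,(u^+-u^-)=0,\qquad x,u^+,u^-\ge0 .$$
It has $m+r$ independent equations, at most $3n$ variables, and condition number at most $\kappa$.

To extend the starting point, choose $u^\pm>0$ with $\sqrt\lambda(u^+-u^-)=V^Tx^0$ and $\lambda u^+u^-=\mu_{\min}e$. Give the new equations the multiplier $-V^Tx^0$. The dual slacks of $u^+$ and $u^-$ are then $\lambda u^-$ and $\lambda u^+$. So (2) holds, $\mu_{\min}$ is unchanged, and the gap is at most $3g_0$.

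Let $x,y,s$ be the components of the output that belong to the original problem, and let $F$ be the objective of (P). Since $\|u^+-u^-\|^2\le\|u^+\|^2+\|u^-\|^2$, the value $F(x)$ is at most the extended primal value.

The extended dual value is the infimum of the extended Lagrangian. Restricting this infimum to $u^\pm=(\pm V^Tx)_+/\sqrt\lambda$ shows that it is at most $b^Ty-F^*(A^Ty+s)$. This number is the objective value of (D) at the feasible point $(Q^{-1}(A^Ty+s-c),\,y,\,s)$. ∎

A suitable choice of $r$ gives a bound in terms of the trace, which also covers singular matrices.

**Corollary 1.** Suppose that an eigendecomposition of $Q$ and a strictly feasible primal-dual point are given. Define $\theta$ in either of the following ways.

(a) If $Q\succ0$, let $\theta=\operatorname{tr}Q/\lambda_{\min}(Q)$.

(b) If $Q\succeq0$ and a number $R>0$ with $R\ge\|x^0-x^*\|$ is known for some solution $x^*$, let $\theta=R^2\operatorname{tr}Q/\epsilon$.

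Then a feasible $\epsilon$-optimal point of (P) can be computed in
$$O\Big(\big(\sqrt m+\min\{\sqrt n,\theta^{1/4}\}\big)\log^5(2n)\,\log\frac{2ng_0}{\min\{\epsilon,\mu_{\min}\}}\Big)$$
iterations.

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $Q$.

In case (a), take $r=\min\{n-1,\lfloor\sqrt\theta\rfloor\}$, and obtain $Q_0$ by replacing $\lambda_1,\dots,\lambda_r$ with $\lambda_{r+1}$. If $r=n-1$, then $\kappa=1$. Otherwise $\kappa=\lambda_{r+1}/\lambda_n\le\theta/(r+1)\le r+1$.

In case (b), add $\frac\lambda2\|x-x^0\|^2$ to the objective, with $\lambda=\epsilon/R^2$. This preserves (2) and raises the optimal value by at most $\epsilon/2$. Put the $r=\min\{n,\lfloor\sqrt\theta\rfloor\}$ leading eigenpairs of $Q$ into $VV^T$. The remainder has $\kappa\le r+2$, by the same estimate.

In both cases, apply Theorem 2 with accuracy $\epsilon/2$. ∎

## 5 Comparison of the iteration bounds

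The starting points of [8] satisfy $x_i^0s_i^0>16^{-2/5}\mu^0$ and $g_0=n\mu^0$. For such points and $\epsilon\le g_0$, we have $\Lambda=O(\log(2n\kappa)+\log(n\mu^0/\epsilon))$. Theorem 2 therefore has the same dependence on the accuracy as the theorem of [8].

Table 1 omits logarithmic factors. It uses $\kappa_r=\lambda_{r+1}/\lambda_n$ for a positive definite $Q$. The second row keeps the $r$ leading eigenpairs inside the proximal step and charges only $\sqrt{m+r}$ iterations for that step.

**Table 1:** Orders of the iteration bounds.

| Method | General bound | $\lambda_j=n/j$, $m\le\sqrt n$, best $r$ |
|---|---|---|
| Path following [14, 8] | $\sqrt n$ | $n^{1/2}$ |
| Accelerated method [17] with an inner interior point method | $\sqrt{(m+r)\kappa_r}$ | $n^{1/2}$ |
| Theorem 2 | $\sqrt{m+r}+\sqrt{\kappa_r}$ | $n^{1/4}$ |

For the same spectrum without constraints, the method of [12] uses about $n^{1/3}$ gradients. That count refers to a weaker kind of iteration, and it includes finding the eigenvectors, which we take as given.

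By Corollary 1(a), the exponent of $n$ is below $1/2$ whenever $m\le n^{1-a}$ and $\operatorname{tr}Q/\lambda_{\min}(Q)\le n^{2-a}$ for a fixed $a>0$. An iteration costs $O(n(m+r)^2+n^2)$ operations, so it is no more expensive in order than a dense Newton step of [8] computed by elimination.

These comparisons are asymptotic. The constants are large, and we report no numerical experiments. When $\sqrt{m+r}+\sqrt{\kappa_r}$ has order $\sqrt n$ for the best $r$, the bound of [8] is smaller by logarithmic factors.

## 6 General conclusion

For strictly feasible CQO problems with a given splitting $Q=Q_0+VV^T$, we replaced the factor $\sqrt n$ in the iteration bound by $\sqrt{m+r}+\sqrt\kappa$, up to logarithms. The constraints and the large eigenvalues contribute the square root of their number. The remaining spectrum contributes the square root of its condition number, and the two costs add.

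It remains open whether a few very small eigenvalues can be removed in the same way, and whether upper bounds on the variables can be handled without counting them as equations.
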